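# An Exact Criterion and Iterative Algorithms for Generalized Nonlinear Variational Inclusions

Claude

*Autonomous unpublished manuscript*

**Abstract**—We study generalized nonlinear variational inclusions in a real Hilbert space under the monotonicity and Lipschitz hypotheses of Ahmad and Ansari. We replace their restriction on the constants by a condition involving a plane set attached to the convex function $\varphi$. For each $\varphi$, this condition is necessary and sufficient for all inclusions with the given constants to be well posed, in the sense that solutions exist and approximate solutions have convergent subsequences. Under it, the iterates of a Galerkin-type algorithm approach the solution set strongly. In dimension at least two, well-posedness holds for all constants exactly when the Moreau envelope of $\varphi$ is asymptotically radial. For radial $\varphi$, we give an explicit algorithm that converges strongly for all constants.

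**Keywords**—Variational inclusions, Relaxed Lipschitz operators, Algorithm, Well-posedness, Scaled relative graph.

## 1. INTRODUCTION

Variational inclusions go back to the 1994 paper of Hassouni and Moudafi [1]. Verma [2] treated generalized variational inequalities with relaxed Lipschitz operators. Ahmad and Ansari [3] extended his problem to an arbitrary proper, convex, lower semicontinuous function $\varphi$. They proved that a resolvent iteration converges when the monotonicity and Lipschitz constants satisfy a system of inequalities. Siddiqi and Ahmad [4] gave a Banach space version. Recent work on related problems assumes monotonicity of a pair of operators [5,6] or a monotonicity-type property of the residual [7]. In finite dimensions, existence can also be obtained from degree theory [8].

A condition on the constants alone must allow for the worst $\varphi$, and so cannot pass a certain threshold (Remark 4.2). In this paper, we go beyond that threshold by finding the exact condition for well-posedness for each individual $\varphi$ (Theorem 4.1). It is implied by the hypotheses of [3]. We then determine all $\varphi$ for which no restriction on the constants is needed (Theorem 4.2). These include the indicator functions of balls and of bounded finite intersections of balls and half-spaces, in any dimension. For radial $\varphi$ we obtain an explicit convergent iteration (Theorem 4.3). We also prove existence for a class of multivalued operators that are not Lipschitz continuous (Corollary 4.1).

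Several ideas come from earlier work. The description of an operator by complex ratios of increments is the scaled relative graph of Ryu, Hannah, and Yin [9]. The closest earlier criterion is that of Chaffey, Forni, and Sepulchre [10], who combine separation of such graphs with a homotopy. We retain only the part of the graph that is produced by noncompact sequences, in the spirit of the nonlinear spectrum of Furi, Martelli, and Vignoli [11]. The Galerkin argument follows the pattern of Petryshyn's theory of A-proper maps [12]. Asymptotic radiality is modelled on Kalton's property (M) [13], and the scalar search in Algorithm 3.2 is akin to the one used for trust-region problems [14].

## 2. PRELIMINARIES

Let $H$ be a real Hilbert space and let $\varphi:H\to\mathbb R\cup\{+\infty\}$ be proper, convex, and lower semicontinuous. Let $f,g:H\to H$, and let $T:H\to2^H$ have nonempty values. The generalized nonlinear variational inclusion problem (GNVIP) asks for $x\in H$ and $w\in T(x)$ such that $g(x)\in\operatorname{dom}\partial\varphi$ and
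$$\langle g(x)-f(w),y-g(x)\rangle\ge\varphi(g(x))-\varphi(y),\qquad\forall\,y\in H.\tag{2.1}$$
We write $J_\alpha=(I+\alpha\partial\varphi)^{-1}$ for $\alpha>0$, and $P=J_1$. Recall that $P$ is firmly nonexpansive: $\|Pz-Pz'\|^2\le\langle Pz-Pz',z-z'\rangle$.

For $0\le r\le s$, let $\mathcal M(r,s)$ be the convex set of maps $G:H\to H$ such that
$$\langle Gx-Gy,x-y\rangle\ge r\|x-y\|^2,\qquad\|Gx-Gy\|\le s\|x-y\|,\qquad\forall\,x,y\in H.$$

**Definition 2.1.** *Fix constants $0<r\le s$, $t>0$, $m\ge1$, and $-tm\le k\le0$. The data $(g,f,T)$ are admissible if $g\in\mathcal M(r,s)$, $f$ is $t$-Lipschitz, and*
$$\|w_1-w_2\|\le m\|x_1-x_2\|,\qquad\langle f(w_1)-f(w_2),x_1-x_2\rangle\le k\|x_1-x_2\|^2$$
*for all $x_i\in H$ and $w_i\in T(x_i)$.*

These are the hypotheses on the operators in [3]. Taking $x_1=x_2$ shows that they force $T$ to be single-valued. Throughout, we put
$$\kappa=-k,\qquad L=tm,\qquad A=-f\circ T.$$
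Then $A\in\mathcal M(\kappa,L)$. Conversely, every $A\in\mathcal M(\kappa,L)$ arises in this way, with $f=tI$ and $T(x)=\{-Ax/t\}$.

For $x,y\in H$ with $x\ne0$, define
$$[y:x]=\frac{\langle y,x\rangle+i\sqrt{\|x\|^2\|y\|^2-\langle y,x\rangle^2}}{\|x\|^2}.$$
This complex number has modulus $\|y\|/\|x\|$, and its argument is the angle between $x$ and $y$. Set
$$D(r,s)=\{a\in\mathbb C:\operatorname{Re}a\ge r,\ |a|\le s\},$$
$$\Omega=\{-a/b:\ a\in D(r,s),\ b\in D(\kappa,L),\ b\neq0\}.$$
Thus $G\in\mathcal M(r,s)$ if and only if $[Gx-Gy:x-y]\in D(r,s)$ for all $x\ne y$. The set $\Omega$ depends only on the constants, and it does not meet $[0,\infty)$.

**Definition 2.2.** *A sequence $\{z_n\}$ is escaping with base $(z,u)$ if one of the following holds:*

(E1) *$z_n\rightharpoonup z$, $Pz_n\rightharpoonup u$, and $\inf_n\|z_n-z\|>0$;*

(E2) *$z_n\neq0$, $\|z_n\|\to\infty$, and $z=u=0$.*

*The essential graph $\Sigma(\varphi)$ is the set of all limits $\lim_n[Pz_n-u:z_n-z]$ along escaping sequences.*

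We shall often use the identity
$$\|y_n-c_n\|^2=\|y_n-y\|^2+\|y-c\|^2+o(1)\qquad\text{if }y_n\rightharpoonup y\text{ and }c_n\to c.\tag{2.2}$$
Apply firm nonexpansiveness to the pair $z_n,z$, and use (2.2) in case (E1). This gives
$$\Sigma(\varphi)\subset\Delta:=\{\zeta\in\mathbb C:|\zeta|^2\le\operatorname{Re}\zeta\}.$$

**Remark 2.1.** The essential graph can be much smaller than the full graph of [9]. Let $P$ be the projection onto a ball, with $\dim H\ge2$. Near a boundary point, increments of $P$ approximate those of the matrices $\operatorname{diag}(1,\tau)$, $0\le\tau\le1$. Their ratios are therefore dense in the upper half of $\Delta$. In contrast, $\Sigma(\varphi)\subset[0,1]$ by Example 4.1 below.

## 3. ITERATIVE ALGORITHM

We start from the resolvent form of GNVIP.

**Lemma 3.1.** (See [3].) *For any $\alpha>0$, elements $x\in H$ and $w\in T(x)$ solve GNVIP if and only if*
$$g(x)=J_\alpha\big(g(x)-\alpha(g(x)-f(w))\big).\tag{3.1}$$

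Indeed, both (2.1) and (3.1) say that $f(w)-g(x)\in\partial\varphi(g(x))$. Taking $\alpha=1$, we see that for admissible data the solutions are the zeros of the residual
$$R(x)=g(x)-P(-Ax).$$

From now on, $\alpha=r/(r+\kappa)$, so that $(1-\alpha)r=\alpha\kappa$. Let $V$ be a finite-dimensional subspace with orthogonal projection $\Pi$. For $\xi\in V$, put
$$h=\Pi\big((1-\alpha)g(\xi)-\alpha A\xi\big),\qquad\Phi_V(\xi)=\Pi g(\xi)-\Pi J_\alpha h,\qquad\hat\xi=\xi+r^{-1}(I-\Pi)J_\alpha h.$$
The equation $\Phi_V(\xi)=0$ is a projection of (3.1) onto $V$. The next lemma shows that it corresponds to a problem in $H$ with the same $\varphi$ and the same constants.

**Lemma 3.2.** *Let $g\in\mathcal M(r,s)$ and $A\in\mathcal M(\kappa,L)$. Define*
$$g_V=\Pi g\Pi+r(I-\Pi),\qquad A_V=\Pi A\Pi+\kappa(I-\Pi).$$
*Then $g_V\in\mathcal M(r,s)$, $A_V\in\mathcal M(\kappa,L)$, and*
$$\|g_V(\hat\xi)-P(-A_V\hat\xi)\|\le\alpha^{-1}\|\Phi_V(\xi)\|,\qquad\forall\,\xi\in V.$$

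**Proof.** The first two assertions follow by splitting increments along $V\oplus V^\perp$. Let $u=J_\alpha h$. Then $g_V(\hat\xi)=u+\Phi_V(\xi)$. By the choice of $\alpha$, we also have $(1-\alpha)g_V(\hat\xi)-\alpha A_V\hat\xi=h$. Since $(h-u)/\alpha\in\partial\varphi(u)$, we have $u=Pz$ for
$$z=u+\frac{h-u}{\alpha}=-A_V\hat\xi+\frac{1-\alpha}{\alpha}\Phi_V(\xi).$$
The estimate follows because $P$ is nonexpansive. ∎

Fix finite-dimensional subspaces $V_1\subset V_2\subset\cdots$ such that the closure $V_\infty$ of their union is invariant under $g$, $A$, and $J_\alpha$. If $H$ is separable, any increasing sequence with dense union will do. In general, take successive spans in an enumeration of the countable set generated from $0$ by these three maps and rational linear combinations.

**Algorithm 3.1.** Given positive numbers $\varepsilon_n\to0$, choose $x_n\in V_n$ with
$$\|\Phi_{V_n}(x_n)\|\le\varepsilon_n,$$
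and take $w_n\in T(x_n)$.

We shall prove that the continuous map $\Phi_{V_n}$ has a zero under the condition of Theorem 4.1. Each step can then be completed with finitely many evaluations, for instance by searching a countable dense subset of $V_n$. We claim no rate for this general algorithm.

The second algorithm is explicit. It is intended for *radial* $\varphi$, that is, for $\varphi(y)$ depending only on $\|y\|$.

**Algorithm 3.2.** Take $x_0\in H$ and $I_0=[0,1]$. Given $x_n$ and an interval $I_n$ with midpoint $\lambda_n$, take $w_n\in T(x_n)$ and compute
$$d_n=g(x_n)-\lambda_nf(w_n),\qquad\chi_n=\|Pf(w_n)\|-\lambda_n\|f(w_n)\|,$$
$$x_{n+1}=x_n-\frac{r}{(s+L)^2}\,d_n.$$
Let $I_{n+1}$ be the right half of $I_n$ if $\chi_n>2L\|d_n\|/r$, and the left half if $\chi_n<-2L\|d_n\|/r$. Otherwise, let $I_{n+1}=I_n$.

## 4. CONVERGENCE THEOREM

Our main result is the following.

**Theorem 4.1.** *Fix $\varphi$ and constants as in Definition 2.1. Then GNVIP is well posed for all admissible data if and only if*
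$$\Sigma(\varphi)\cap\Omega=\emptyset.\tag{4.1}$$
*If (4.1) holds, then Algorithm 3.1 is well defined for all admissible data. Every subsequence of $\{(x_n,w_n)\}$ has a further subsequence converging strongly to a solution of GNVIP. If the solution is unique, the whole sequence converges strongly to it.*

Here well-posedness has the following meaning. The proof uses three lemmas.

**Definition 4.1.** *GNVIP is well posed if it has a solution and every sequence $\{y_n\}$ with $\|R(y_n)\|/(1+\|y_n\|)\to0$ has a strongly convergent subsequence.*

Since $R$ is continuous, the limit of such a subsequence is a solution.

**Lemma 4.1.** *Let $e_n$ be unit vectors. Suppose that*
$$[p_n:e_n]\to a\in D(r,s),\qquad[q_n:e_n]\to b\in D(\kappa,L)\setminus\{0\},\qquad[p_n:-q_n]\to\zeta.$$
*Then $\zeta\in\Omega$.*

**Proof.** We have $|\zeta|=|a|/|b|$. The angle between $p_n$ and $q_n$ tends to $\gamma=\pi-\arg\zeta$. By the triangle inequality for angles, $\gamma\le\arg a+\arg b$. Write $\gamma=\gamma_1+\gamma_2$ with $0\le\gamma_1\le\arg a$ and $0\le\gamma_2\le\arg b$. Then $a'=|a|e^{-i\gamma_1}\in D(r,s)$, $b'=|b|e^{i\gamma_2}\in D(\kappa,L)$, and $\zeta=-a'/b'$. ∎

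**Lemma 4.2.** *Assume (4.1). Let $g_n\in\mathcal M(r,s)$ and $A_n\in\mathcal M(\kappa,L)$, with $\{g_n(0)\}$ and $\{A_n0\}$ bounded. Suppose that*
$$\|g_n(y_n)-P(-A_ny_n)\|=o(1+\|y_n\|).$$

(a) *The sequence $\{y_n\}$ is bounded.*

(b) *If $y_n\rightharpoonup y$, and $\{g_n(y)\}$ and $\{A_ny\}$ converge strongly, then $y_n\to y$.*

**Proof.** Put $z_n=-A_ny_n$. We argue by contradiction and pass to subsequences without relabelling.

(a) Suppose that $\rho_n=\|y_n\|\to\infty$. Set $e_n=y_n/\rho_n$, $p_n=Pz_n/\rho_n$, and $q_n=-z_n/\rho_n$. Then
$$p_n=\frac{g_n(y_n)-g_n(0)}{\rho_n}+o(1),\qquad q_n=\frac{A_ny_n-A_n0}{\rho_n}+o(1).$$
We may therefore assume that $[p_n:e_n]\to a\in D(r,s)$ and $[q_n:e_n]\to b\in D(\kappa,L)$. The inequality $\|Pz_n\|\le\|z_n\|+\|P0\|$ gives $|b|\ge|a|\ge r$. Hence $\{z_n\}$ satisfies (E2). By Lemma 4.1, any cluster point of $[Pz_n:z_n]=[p_n:-q_n]$ lies in $\Sigma(\varphi)\cap\Omega$. This contradicts (4.1).

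(b) Suppose that $\rho_n=\|y_n-y\|\to\rho>0$. Since $\{z_n\}$ is bounded, we may assume that $z_n\rightharpoonup z$ and $Pz_n\rightharpoonup u$. Set
$$e_n=\frac{y_n-y}{\rho_n},\qquad p_n=\frac{Pz_n-u}{\rho_n},\qquad q_n=-\frac{z_n-z}{\rho_n}.$$
We have $Pz_n-g_n(y_n)\to0$ and $e_n\rightharpoonup0$, and $g_n(y)$ converges strongly. Together with (2.2), this gives
$$\langle p_n,e_n\rangle=\rho_n^{-1}\langle g_n(y_n)-g_n(y),e_n\rangle+o(1)\ge r+o(1),$$
$$\|p_n\|\le\rho_n^{-1}\|g_n(y_n)-g_n(y)\|+o(1)\le s+o(1).$$
In the same way, $\langle q_n,e_n\rangle\ge\kappa+o(1)$ and $\|q_n\|\le L+o(1)$. Thus we may again assume that $[p_n:e_n]\to a\in D(r,s)$ and $[q_n:e_n]\to b\in D(\kappa,L)$.

By (2.2),
$$\|Pz_n-u\|\le\|Pz_n-Pz\|+o(1)\le\|z_n-z\|+o(1).$$
So $|b|\ge|a|\ge r$, and a tail of $\{z_n\}$ satisfies (E1). Lemma 4.1 again contradicts (4.1). ∎

The last lemma joins linear maps at widely separated radii, with no loss in the constants.

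**Lemma 4.3.** *Let $0\le r\le s$, let $G_n\in\mathcal M(r,s)$ be linear, and let $\rho_n\to\infty$. There exists $G\in\mathcal M(r,s)$ such that, along a subsequence,*
$$\sup_{\|x\|=\rho_n}\|Gx-G_nx\|=o(\rho_n).$$

**Proof.** If $r=s$, then $G_n=rI$ and we take $G=rI$. Otherwise, put $c=(r+s)/2$, $\eta=(s-r)/2$, and $\ell_n=2sn/\eta$. Choose and relabel a subsequence so that the intervals $[\log\rho_n-\ell_n,\log\rho_n+\ell_n]$ are disjoint and lie in $(0,\infty)$. Define $G0=0$ and, for $x\neq0$,
$$Gx=cx+\sum_n\tau_n(x)(G_n-cI)x,\qquad\tau_n(x)=\Big(1-\frac1n\Big)\Big(1-\frac{|\log\|x\|-\log\rho_n|}{\ell_n}\Big)_+.$$
The map $G$ is locally Lipschitz. For $\|x\|=\rho_n$, we have $\|Gx-G_nx\|\le2s\rho_n/n$.

Fix $v\in H$. The closed convex set
$$C_v=\{y:\langle y,v\rangle\ge r\|v\|^2,\ \|y\|\le s\|v\|\}$$
contains each $G_nv$, and it contains the closed ball of radius $\eta\|v\|$ about $cv$. At almost every point of a segment with direction $v$, the derivative of $G$ in that direction has the form
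$$\tau G_nv+(1-\tau)cv+y,\qquad0\le\tau\le1-\frac1n,\qquad\|y\|\le\frac{2s\|v\|}{\ell_n}\le(1-\tau)\eta\|v\|,$$
for some $n$. This vector belongs to $C_v$. Integrating, we obtain $G(x+v)-Gx\in C_v$. Hence $G\in\mathcal M(r,s)$. ∎

**Proof of Theorem 4.1.** *Sufficiency.* Assume (4.1), and fix admissible data. For $0\le\tau\le1$, put
$$g^\tau=\tau g+(1-\tau)rI,\qquad A^\tau=\tau A+(1-\tau)\kappa I.$$
These maps lie in $\mathcal M(r,s)$ and $\mathcal M(\kappa,L)$, respectively. Let $\Phi_V^\tau$ be the corresponding map on a finite-dimensional subspace $V$.

If $\Phi_V^\tau(\xi)=0$, then by Lemma 3.2 the point $\hat\xi$ solves the problem with data $(g^\tau)_V$, $(A^\tau)_V$. The values of these maps at $0$ are uniformly bounded. Also, $\|\xi\|\le\|\hat\xi\|$. Lemma 4.2(a) therefore bounds all zeros of $\Phi_V^\tau$, uniformly in $\tau$. Now
$$\Phi_V^0(\xi)=r\xi-\Pi J_\alpha0$$
has Brouwer degree one on all large balls of $V$. By homotopy invariance, $\Phi_V=\Phi_V^1$ has a zero. So Algorithm 3.1 is well defined.

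Let $\{x_n\}$ be generated by the algorithm, and let $\Pi_n$ be the projection onto $V_n$. Put $g_n=g_{V_n}$, $A_n=A_{V_n}$, and $y_n=\hat x_n\in V_\infty$. Lemma 3.2 gives
$$g_n(y_n)-P(-A_ny_n)\to0.\tag{4.2}$$
By Lemma 4.2(a), every subsequence of $\{y_n\}$ has a further subsequence converging weakly to some $x\in V_\infty$. Since $V_\infty$ is invariant, $g_n(x)\to g(x)$ and $A_nx\to Ax$. Lemma 4.2(b) now shows that $y_n\to x$ along this subsequence.

The maps $g_n$ and $A_n$ are uniformly Lipschitz, so (4.2) yields $R(x)=0$. Moreover, $x_n=\Pi_ny_n\to x$. By the Lipschitz continuity of $T$, $w_n\to w\in T(x)$. This proves existence and the assertions about the algorithm. The compactness required in Definition 4.1 follows from Lemma 4.2 with $g_n=g$ and $A_n=A$.

*Necessity.* Suppose that $\zeta=-a/b\in\Sigma(\varphi)\cap\Omega$, where $a\in D(r,s)$ and $b\in D(\kappa,L)$. Since $\zeta\in\Delta\setminus[0,\infty)$, we have $\operatorname{Im}\zeta>0$. Choose an escaping sequence with base $(z,u)$ whose ratios $\zeta_n$ tend to $\zeta$ and have positive imaginary part. Write
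$$z_n-z=\sigma_ne_n,\qquad Pz_n-u=\sigma_n\big((\operatorname{Re}\zeta_n)e_n+(\operatorname{Im}\zeta_n)e_n'\big),\tag{4.3}$$
where $\sigma_n>0$ and the pair $e_n,e_n'$ is orthonormal.

In case (E1), $\sigma_n$ is bounded and bounded away from zero. Both $e_n$ and $e_n'$ tend weakly to zero. After passing to a subsequence and applying the Gram–Schmidt process, we may assume that all the vectors $e_n,e_n'$ together form an orthonormal system. Then (4.3) holds up to errors tending to zero.

Let $E$ be the closed span of this system, with projection $\Pi_E$. Define multiplication by complex numbers on $E$ by $ie_n=e_n'$ and $ie_n'=-e_n$. Put
$$g(x)=u+a\Pi_Ex+r(x-\Pi_Ex),\qquad Ax=-z+b\Pi_Ex+\kappa(x-\Pi_Ex).$$
Then $g\in\mathcal M(r,s)$ and $A\in\mathcal M(\kappa,L)$. For $y_n=-\sigma_nb^{-1}e_n$, we have
$$-Ay_n=z_n+o(1),\qquad g(y_n)=u+\sigma_n\zeta e_n=Pz_n+o(1).$$
Hence $R(y_n)\to0$. The vectors $y_n$ are orthogonal and bounded away from zero, so they have no convergent subsequence.

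In case (E2), identify $\operatorname{span}\{e_n,e_n'\}$ with $\mathbb C$ in the same way. Let $G_n$ act as multiplication by $a$ on this plane and by $r$ on its orthogonal complement. Define $B_n$ likewise with $b$ and $\kappa$. For $y_n=-\sigma_nb^{-1}e_n$, we have $\|y_n\|\to\infty$ and
$$-B_ny_n=z_n,\qquad G_ny_n=Pz_n+o(\|y_n\|).$$
Two applications of Lemma 4.3 give $g\in\mathcal M(r,s)$ and $A\in\mathcal M(\kappa,L)$ with $R(y_n)=o(\|y_n\|)$ along a subsequence.

In both cases, we have found admissible data for which GNVIP is not well posed. ∎

**Remark 4.1.** The hypotheses of [3, Theorem 4.1] imply the stronger condition $\Delta\cap\Omega=\emptyset$. To see this, put $p=(1-2r+s^2)^{1/2}$ and
$$Q(\beta)=(1-\beta)^2+2\beta(1-\beta)k+\beta^2L^2.$$
Those hypotheses require that $p<1/2$ and that the quadratic
$$N(\beta)=Q(\beta)-(1-(2-\beta)p)^2$$
have a positive leading coefficient and two distinct nonnegative roots. If its vertex exceeds $1$, then $L^2<k+p-p^2<(1-p)^2$, and so $N(1)<0$. Hence $N(\beta)<0$ for some $\beta\in(0,1]$ in either case.

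For $a\in D(r,s)$ and $0\ne b\in D(\kappa,L)$, we have $|1-a|\le p$ and $|1-\beta-\beta b|^2\le Q(\beta)$. Therefore
$$|a-\beta(a+b)|\le(1-\beta)p+\sqrt{Q(\beta)}<1-p\le|a|.$$
This gives $\operatorname{Re}(-b/a)<1$, which means that $-a/b\notin\Delta$.

When $\Delta\cap\Omega=\emptyset$, the solution is also unique. Otherwise, Lemma 4.1 applied to the increments between two solutions would produce a point of $\Delta\cap\Omega$.

**Remark 4.2.** In dimension at least two, no condition on the constants alone can guarantee solvability when $\Delta\cap\Omega\ne\emptyset$. Indeed, let $\zeta=-a/b\in\Delta\cap\Omega$, and identify a plane in $H$ with $\mathbb C$. Let $\varphi$ be $+\infty$ off the line $\mathbb R\zeta$ and quadratic on it, so that $P$ is $|\zeta|^2/\operatorname{Re}\zeta$ times the projection onto this line. Then $P1=\zeta$.

Let $g$ and $A$ act as $a$ and $b$ on the plane, and as $r$ and $\kappa$ on its complement. The residual is singular on the plane, since it annihilates $-1/b$. Adding a suitable constant vector to $g$ makes the problem unsolvable.

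For example, if $k=0$ and $s>r$, take $a=r-i\sqrt{s^2-r^2}$ and $b=iL$. Then $-a/b\in\Delta$ as soon as $tm\ge s^2/\sqrt{s^2-r^2}$. Theorem 4.1 still applies in this range whenever (4.1) holds.

We next determine when the restriction on the constants can be dropped altogether.

**Theorem 4.2.** *Let $\dim H\ge2$. The following are equivalent.*

(i) *GNVIP is well posed for all constants in Definition 2.1 and all admissible data.*

(ii) *$\Sigma(\varphi)\subset[0,1]$.*

(iii) *The Moreau envelope of $\varphi$ is asymptotically radial.*

**Definition 4.2.** *The Moreau envelope $M(z)=\min_y\{\varphi(y)+\frac12\|y-z\|^2\}$ is asymptotically radial if, whenever $\|h_n\|=\|h_n'\|$ for all $n$,*

(R1) *$M(z+h_n)-M(z+h_n')\to0$ for every $z\in H$, provided $h_n,h_n'\rightharpoonup0$;*

(R2) *$M(h_n)-M(h_n')=o(\|h_n\|^2)$, provided $\|h_n\|\to\infty$.*

**Proof of Theorem 4.2.** The set $\Omega$ never meets $[0,1]$. On the other hand, every $\zeta$ with $\operatorname{Im}\zeta>0$ belongs to $\Omega$ for suitable constants: take $b=i$, $a=-i\zeta$, $r=\operatorname{Im}\zeta$, $s=|\zeta|$, $k=0$, and $t=m=1$. So (i) and (ii) are equivalent by Theorem 4.1.

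The function $\Psi=\frac12\|\cdot\|^2-M$ is convex, and $\nabla\Psi=P$. Conditions (R1) and (R2) are unchanged if $M$ is replaced by $\Psi$.

Assume (ii). Condition (R1) is immediate in finite dimensions. In infinite dimensions, we can insert a third weakly null sequence with the same norms, whose $n$th term is orthogonal to $h_n$ and $h_n'$. It therefore suffices to treat the case $h_n\perp h_n'$. The mean value theorem on the quarter circle from $h_n$ to $h_n'$ gives
$$\Psi(z+h_n')-\Psi(z+h_n)=\tfrac\pi2\langle P(z+y_n),y_n'\rangle,$$
where $y_n\perp y_n'$ are weakly null and have norm $\|h_n\|$.

Suppose that the right side stays away from zero along a subsequence. Then $\|y_n\|$ stays away from zero, and we may assume that $P(z+y_n)\rightharpoonup u$. Since $\langle u,y_n'\rangle\to0$, the imaginary parts of $[P(z+y_n)-u:y_n]$ stay away from zero. This contradicts (ii), and (R1) follows.

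For (R2), join $h_n$ to $h_n'$ by a great-circle arc. Its angle is at most $\pi$, so for some point $y_n$ on it,
$$|\Psi(h_n')-\Psi(h_n)|\le\pi\|h_n\|^2\operatorname{Im}[Py_n:y_n].$$
By (ii), the right side is $o(\|h_n\|^2)$.

Conversely, suppose that $\zeta\in\Sigma(\varphi)$ is not real, and use the notation of (4.3). Fix a small $\theta>0$ for which
$$c:=\operatorname{Re}\zeta\,(\cos\theta-1)+\operatorname{Im}\zeta\,\sin\theta>0.$$
Put $h_n=\sigma_ne_n$ and $h_n'=\sigma_n(e_n\cos\theta+e_n'\sin\theta)$. In case (E1), both sequences are weakly null. In both cases, convexity gives
$$\Psi(z+h_n')-\Psi(z+h_n)\ge\langle Pz_n,h_n'-h_n\rangle=(c+o(1))\sigma_n^2.$$
Thus (R1) or (R2) fails. ∎

**Example 4.1.** Suppose that $\varphi$ is invariant under all orthogonal maps that fix a finite-dimensional subspace $W$ pointwise. Then $P$ commutes with these maps, so $Pz\in W+\mathbb Rz$. Hence
$$Pz=\Lambda(z)(z-\Pi_Wz)+c(z),\qquad c(z)\in W.\tag{4.4}$$
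Firm nonexpansiveness, applied to $z$ and its reflection in $W$, allows us to take $0\le\Lambda(z)\le1$. In case (E1), pass to a subsequence with $\Lambda(z_n)\to\Lambda$. Then $Pz_n-u=\Lambda(z_n-z)+o(1)$, so the limiting ratio is real.

In case (E2), the limiting ratio is real if $W=\{0\}$. It equals $0$ if $\operatorname{dom}\varphi$ is bounded. It equals $1$ if $\varphi$ is finite and Lipschitz, since $I-P$ is then bounded.

Therefore GNVIP is well posed for all constants, and Algorithm 3.1 applies, for each of the following:

- every radial $\varphi$;
- the indicator function of any nonempty bounded intersection of finitely many closed balls and half-spaces;
- $\varphi(y)=\sum_{j=1}^J\|y-c_j\|$, with $c_j\in H$.

**Example 4.2.** Let $\varphi$ be the indicator function of the ellipsoid $\{y:\langle Sy,y\rangle\le1\}$. Here $S$ is bounded, self-adjoint, and coercive. Assume that $S$ is a compact perturbation of a self-adjoint operator $S_0$ with $0<q_1I\le S_0\le q_2I$.

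We have $z=(I+\mu S)Pz$, with a multiplier $\mu\ge0$ that is bounded on bounded sets. In case (E1), it follows that along a subsequence
$$z_n-z=(I+\mu S_0)(Pz_n-u)+o(1)$$
for some $\mu\geq 0$. The operator $I+\mu S_0$ turns vectors by at most the angle $\arcsin\frac{q_2-q_1}{q_2+q_1}$. In case (E2), the limiting ratio is zero. Thus (4.1) holds whenever
$$\arccos\frac rs+\arccos\frac{-k}{tm}+\arcsin\frac{q_2-q_1}{q_2+q_1}<\pi.$$

For radial $\varphi$, we obtain convergence of a whole, explicitly computed sequence.

**Theorem 4.3.** *Let $\varphi$ be radial, and let the data be admissible, with no further restriction on the constants. Then the sequences $\{x_n\}$ and $\{w_n\}$ of Algorithm 3.2 converge strongly to a solution $(x,w)$ of GNVIP. Moreover,*
$$\min_{j\le n}\|R(x_j)\|\le Ce^{-c\sqrt n},$$
*where $C,c>0$ depend only on $r$, $s$, $L$, $\|x_0\|$, $\|g(0)\|$, and $\|A0\|$.*

**Proof.** Below, $C$ denotes constants with the stated dependence. By (4.4) with $W=\{0\}$, $Pz$ is a multiple of $z$ with coefficient in $[0,1]$. Consequently,
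$$\|R(x_n)\|\le\|d_n\|+|\chi_n|.\tag{4.5}$$

For $\lambda\in[0,1]$, we have $g+\lambda A\in\mathcal M(r,s+L)$. Hence $I-r(s+L)^{-2}(g+\lambda A)$ is a contraction with constant $q=(1-r^2/(s+L)^2)^{1/2}$. Let $x(\lambda)$ be its fixed point. Strong monotonicity gives
$$r\|x(\lambda)\|\le\|g(0)\|+\|A0\|,\qquad r\|x(\lambda)-x(\lambda')\|\le|\lambda-\lambda'|\,\|Ax(\lambda')\|.$$
Thus both $x(\lambda)$ and
$$\chi(\lambda)=\|P(-Ax(\lambda))\|-\lambda\|Ax(\lambda)\|$$
are Lipschitz in $\lambda$. Also, $\chi(0)\ge0\ge\chi(1)$.

Put $\delta_n=\|x_n-x(\lambda_n)\|$. Then $r\delta_n\le\|d_n\|\le(s+L)\delta_n$, and so
$$|\chi_n-\chi(\lambda_n)|\le2L\delta_n\le2L\|d_n\|/r.$$
Whenever the interval is halved, the sign of $\chi(\lambda_n)$ has therefore been identified correctly. It follows that $\chi$ is nonnegative at the left endpoint of $I_n$ and nonpositive at the right endpoint. By (4.5),
$$\|R(x_n)\|\le C(\delta_n+|I_n|)\quad\text{for all }n,\qquad\|R(x_n)\|\le C\delta_n\quad\text{if }I_{n+1}=I_n.\tag{4.6}$$
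In addition,
$$\delta_{n+1}\le q\delta_n+C|\lambda_{n+1}-\lambda_n|.\tag{4.7}$$

Since $\sum_n|\lambda_{n+1}-\lambda_n|\le1$, the sequence $\lambda_n$ has a limit $\lambda^*$. By (4.7), $\delta_n\le C$ and $\delta_n\to0$. Hence $x_n\to x(\lambda^*)$. Either $|I_n|\to0$, or $I_n$ is eventually constant. In both cases, (4.6) shows that $R(x(\lambda^*))=0$. The convergence of $w_n$ follows from the Lipschitz continuity of $T$.

For the rate, divide the first $N^2$ steps into $N$ blocks of length $N$. If some block contains no halving, then (4.6) and (4.7) give a residual of at most $Cq^{N-1}$ at its last step. Otherwise, $|I_{N^2}|\le2^{-N}$, and the total variation of $\lambda_n$ from then on is at most $2^{-N}$. After $N$ more steps, the residual is at most $C(q^N+2^{-N})$. This proves the estimate. ∎

Finally, we give an existence result in which $T$ may be truly multivalued and neither $f$ nor $T$ need be Lipschitz continuous.

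**Corollary 4.1.** *Let $\operatorname{dom}\varphi$ be bounded, and let $g\in\mathcal M(r,s)$ with $r>0$. Suppose that*
$$x\mapsto A(x)=\{-f(w):w\in T(x)\}$$
*is maximal monotone and maps bounded sets to bounded sets. If $|\arg\zeta|<\arcsin(r/s)$ for every nonzero $\zeta\in\Sigma(\varphi)$, then GNVIP has a solution.*

**Proof.** Let $A_n\in\mathcal M(0,n)$ be the Yosida approximation of $A$ with parameter $1/n$. By [15, Proposition 2.6], $A_nx$ converges strongly to the element $A^0x$ of least norm in $A(x)$. Also, $\|A_nx\|\le\|A^0x\|$ and $A_nx\in A(x-A_nx/n)$.

For $\kappa=0$ and any $L$, every $\omega\in\Omega$ is nonzero and satisfies $|\arg\omega|\ge\arcsin(r/s)$. So Theorem 4.1 gives points $y_n$ with $g(y_n)=Pz_n$, where $z_n=-A_ny_n$. Since $g(y_n)\in\operatorname{dom}\varphi$, the sequence $\{y_n\}$ is bounded, and hence so is $\{z_n\}$. We may assume that $y_n\rightharpoonup x$ and $z_n\rightharpoonup z$.

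In the proof of Lemma 4.2(b), the constant $L$ was used only to bound $z_n$ and $q_n$. Here these bounds follow from the boundedness of $\{z_n\}$, and (4.1) holds with $\kappa=0$ for every $L$. That proof therefore gives $y_n\to x$.

Graphs of maximal monotone operators are closed under strong convergence in the first variable and weak convergence in the second. Hence $-z\in A(x)$ and $z-g(x)\in\partial\varphi(g(x))$. Any $w\in T(x)$ with $f(w)=z$ now satisfies (2.1). ∎
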